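# Oracle Inference from Bayesian Donor Set Selection under Latent Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian synthetic control methods regress a treated unit on the observed outcomes of donor units. Under the latent factor model that motivates synthetic controls, this regression is misspecified, because the donors are noisy proxies for the factors. We show that the Gamma–Bernoulli donor selection prior of Lee, Lim, Kim and Wang (2026) nevertheless gives valid and efficient inference. With $T$ periods and $J\gg\sqrt T$ donors, the posterior of the intervention effect converges in total variation to the normal law of an oracle who observes the factors. The result allows trending factors, heteroskedastic non-Gaussian errors, and many more donors than periods. It does not come from donor recovery. The posterior uses of order $\sqrt{T/\log(J^2/T)}$ donors, with constants given by a variational formula, and it puts vanishing weight on every fixed donor set. In an explicit design, the oracle property holds if and only if $J/\sqrt T\to\infty$, and it fails throughout when selection is switched off.

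## 1. Introduction

An estimate of what would have happened without an intervention is of limited use until we know how uncertain it is. The synthetic control method (SCM) of Abadie and Gardeazabal (2003) and Abadie et al. (2010) estimates this counterfactual by a convex combination of untreated donors. Its Bayesian versions also supply credible intervals. Whether these intervals can be trusted depends on how they behave under the linear factor model on which the theory of SCM rests.

In that model, regression on donors is an errors-in-variables problem. SCM is generally biased when the pool is fixed (Ferman and Pinto, 2021), but it recovers the treated unit's loadings when the pool grows (Ferman, 2021). Hirshberg (2021) and Arkhangelsky et al. (2021) obtain normal limits for regularized estimators under conditions that make weight estimation negligible. Another route gives up donor weights and estimates the factors by principal components. The estimated factors can then be treated as known if $\sqrt T/J\to0$ (Bai and Ng, 2006; see Li, 2018, for treatment effects).

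Less is known about posteriors. The closest result is the Bernstein–von Mises theorem of Martinez and Vives-i-Bastida (2023, Theorem 6). It treats one Gaussian factor, requires $J^2\log J$ to be of smaller order than the number of pre-intervention periods, and assumes a prior already centered at weights that recover the treated loading. Bonander et al. (2026) give conditions for posterior consistency in a latent-panel approach. Xu and Zhou (2025) combine donor selection with a soft simplex constraint, and Lee et al. (2026) combine it with the hard constraint. The latter prove donor-set consistency for fixed $J$ when the regression is correctly specified. In their simulations with factor-driven donors, recovery deteriorates while prediction remains accurate.

In this paper, we determine the limiting posterior of Lee et al. when all units follow the factor model. Misspecified posteriors generally have incorrect coverage (Kleijn and van der Vaart, 2012). This one has asymptotically exact coverage, and its intervals are as short as those of an oracle who observes the factors. It achieves this under the same lower bound on $J$ as principal components, with weights on the simplex and without estimating the factors or their number. The reason is that averaging over donor sets makes overfitting cancel the errors-in-variables penalty. To our knowledge, this is the first such guarantee for a Bayesian SCM.

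The proof adapts three known ideas: the freezing threshold of the random energy model (Derrida, 1981), exponential tilting for large deviations (Dembo and Zeitouni, 1998), and the prior-shift argument for semiparametric Bernstein–von Mises theorems (Castillo and Rousseau, 2015).

Section 2 recalls the two priors that we compare. Section 3 states the main results. Section 4 shows that neither selection nor the lower bound on $J$ can be dropped, and Section 5 concludes. The appendices contain the proofs.

## 2. Review of existing Bayesian synthetic control methods

### 2.1 Notation

Unit $0$ is treated after period $T_0$, and units $1,\dots,J$ are donors. Let $y_j\in\mathbb R^T$ be the outcome path of unit $j$, and put $Y=(y_1,\dots,y_J)$. The columns of $D\in\mathbb R^{T\times q}$ are prespecified effect profiles that vanish up to $T_0$. We write $P_A$ for the orthogonal projection onto the column space of $A$, and $M_A=I-P_A$. The symbol $|\cdot|$ denotes Euclidean norm or cardinality.

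### 2.2 Bayesian SCM without selection

Both methods use the working model
$$
y_0\mid w,\alpha,v\sim N(Yw+D\alpha,\;vI_T),\qquad v\sim\mathrm{IG}(a_\epsilon,b_\epsilon),\tag{1}
$$
with $w$ on the simplex. The *full Dirichlet prior* is $w\sim\mathrm{Dirichlet}(\alpha_u,\dots,\alpha_u)$ for a fixed $\alpha_u>0$. The `bsynth` package of Martinez and Vives-i-Bastida uses this weight prior with $\alpha_u=1$.

### 2.3 Bayesian SCM with donor set selection by Lee et al. (2026)

The Bayesian Adaptive Synthetic Control (BASC) prior is
$$
w_j=\frac{u_j\gamma_j}{\sum_k u_k\gamma_k},\qquad u_j\sim\mathrm{Gamma}(\alpha_u,1),\qquad \gamma_j\mid\eta\sim\mathrm{Ber}(\eta),\qquad\eta\sim U(0,1),\tag{2}
$$
conditioned on $S=\{j:\gamma_j=1\}$ being nonempty. The Gamma scale is immaterial. Thus $|S|$ is uniform on $\{1,\dots,J\}$, the set $S$ is uniform given its size, and $w_S$ is Dirichlet. We write $\pi$ for the prior of $w$ and $\Pi$ for the posterior.

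As in the theory of Lee et al., we omit their Gaussian process term. We keep the effect $\alpha$ and the unknown variance $v$.

## 3. Donor set selection under latent factors

### 3.1 Model

The data are generated by
$$
y_j=\boldsymbol\delta+\Lambda\mu_j+\epsilon_j\quad(1\le j\le J),\qquad y_0=\boldsymbol\delta+\Lambda\mu_0+D\alpha^*+\epsilon_0.\tag{3}
$$
The time effects $\boldsymbol\delta\in\mathbb R^T$, factors $\Lambda\in\mathbb R^{T\times F}$ and loadings $\mu_j$ are unobserved and deterministic, and they may change with $T$. The quantities $F$, $q$ and $\alpha^*$ are fixed. Put $d_j=\mu_j-\mu_0$ and $X=(\Lambda,D)$.

**Assumption 3.1.** There are constants $c,C>0$ such that, as $T\to\infty$:

- **(A1)** The errors $\epsilon_{jt}$ are independent, with mean zero, variance $\sigma_j^2\ge c$ and sub-Gaussian norm at most $C$. The value $\sigma_0$ is fixed.
- **(A2)** We have $|d_j|\le C$, and the empirical law of $(d_j,\sigma_j)_{1\le j\le J}$ converges weakly to a law $G$. Under $G$, the origin is interior to the convex hull of the support of $d$, and $\mathbb E_G\,d\ne0$.
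- **(A3)** The matrix $X$ has full column rank, and the eigenvalues of $\Lambda'M_D\Lambda$ lie in $[cT,T^C]$. Either the errors are Gaussian, or $\max_t(P_X)_{tt}\to0$.
- **(A4)** $J/\sqrt T\to\infty$ and $\log J=o(T^{1/7})$.

Condition (A2) says that the treated unit lies inside the donor population but is not matched by its simple average. Noise levels may depend on the loadings. Condition (A3) permits polynomial trends and a change in the factors at $T_0$. With Gaussian errors it also permits a fixed number of post-intervention periods.

The prior on $\alpha$ is flat. When $(D'M_\Lambda D)^{-1}\to0$, it may instead be any fixed bounded density that is continuous and positive at $\alpha^*$. This includes the normal–inverse-gamma prior of Lee et al.

### 3.2 Oracle Bernstein–von Mises theorem

An oracle who observes $\boldsymbol\delta$ and $\Lambda$ would compute
$$
(\hat\mu,\hat\alpha)=(X'X)^{-1}X'(y_0-\boldsymbol\delta).
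$$
Let $\mu(w)=\sum_jw_j\mu_j$ be the loading of the synthetic unit.

**Theorem 3.2 (Oracle property).** *Under (3) and Assumption 3.1, the BASC posterior satisfies*
$$
\Big\|\Pi\big((\mu(w),\alpha)\in\cdot\,\big)-N\big((\hat\mu,\hat\alpha),\,\sigma_0^2(X'X)^{-1}\big)\Big\|_{\rm TV}\to0\quad\text{in probability.}\tag{4}
$$

**Corollary 3.3 (Coverage).** *Under the same conditions, let $a\in\mathbb R^q$ be nonzero and let $z_{p/2}$ be the upper $p/2$ normal quantile. The equal-tailed $1-p$ credible interval for $a'\alpha$ has endpoints*
$$
a'\hat\alpha\pm\{z_{p/2}+o_P(1)\}\,\sigma_0\sqrt{a'(D'M_\Lambda D)^{-1}a},
$$
*and it covers $a'\alpha^*$ with probability tending to $1-p$.*

For a constant effect, the variance is
$$
\sigma_0^2\big\{(T-T_0)^{-1}+\bar\lambda'(\Lambda'M_D\Lambda)^{-1}\bar\lambda\big\},
$$
where $\bar\lambda$ is the post-intervention mean of the factors. The second term comes from estimating the weights. It need not be negligible, and the posterior reproduces it. With Gaussian errors, this variance is the Cramér–Rao bound even when $\boldsymbol\delta$ and $\Lambda$ are known.

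### 3.3 Posterior of the donor set

Define $L>1$ and $n$ by
$$
n=\frac{\sqrt T}{L}=Je^{-L^2/2},\qquad\text{so that}\qquad L^2\sim\log(J^2/T)\to\infty.\tag{5}
$$
Let $b(x,d)=(1,x,xd)\in\mathbb R^{F+2}$, and for $\kappa\ge0$ let $\bar b_\kappa=(\kappa,1,0)$. Set
$$
P(\vartheta)=\mathbb E_G\int_0^{\sigma_0/\sigma}e^{\vartheta\cdot b(x,d)}\frac{x^{\alpha_u-1}}{\Gamma(\alpha_u)}\,dx,\qquad A(\kappa)=\kappa\log\frac\kappa e+\alpha_u\kappa\log\frac{\alpha_u\kappa}{e},
$$
$$
\Phi(\kappa)=A(\kappa)+\inf_{\vartheta\in\mathbb R^{F+2}}\{P(\vartheta)-\vartheta\cdot\bar b_\kappa\}.\tag{6}
$$

**Theorem 3.4 (Selected donors).** *Under the conditions of Theorem 3.2, the maximizers of $\Phi$ form a nonempty compact set $\mathcal K\subset(0,\infty)$. For every $\delta>0$, the following limits hold in probability.*

*(a) $\Pi\{\operatorname{dist}(|S|/n,\mathcal K)>\delta\}\to0$.*

*(b) $\Pi\{\sum_{j\in B}w_j>\delta\}\to0$ whenever $B$ is deterministic with $|B|=o(J)$, or data-dependent with $|B|=O(n)$.*

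*(c) $\max_B\Pi(S=B)\to0$, and the conclusion of (b) holds for $B=\{j:\Pi(j\in S)\ge1/2\}$.*

Part (b) applies even when $\mu_0$ is exactly a convex combination of the loadings of a fixed set $S^*$. Donor-set consistency therefore fails in the factor model. By (c), the donors with inclusion probability at least one half carry a vanishing share of the weight.

The mechanism can be described heuristically. Take $\sigma_0=1$ and $t_j=\sqrt T\sigma_jw_j$. Donor $j$ multiplies the likelihood by about $\exp(t_jz_j-t_j^2/2)$, where $z_j$ is the standardized chance correlation between $\epsilon_j$ and $\epsilon_0$. The first term in the exponent is overfitting, and the second is the errors-in-variables penalty. Averaged over the pool, this factor is close to one when $t_j<L$, whatever the value of $\sigma_j$. It is negligible when $t_j>L$, so at least of order $n$ donors are needed. Larger sets are unlikely a priori to match $\mu_0$. Finally, a Dirichlet prior on $O(n)=o(\sqrt T)$ donors is flat at the scale $T^{-1/2}$.

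## 4. A two-type example

Take $F=q=1$, $T_0=T/2$, a constant effect with a flat prior, and a constant factor $\Lambda=\lambda\mathbf 1$ with $\lambda>0$. The errors are Gaussian with $\sigma_0=1$. Two thirds of the donors have $(d_j,\sigma_j)=(1,\sigma_+)$, and the others have $(-1,\sigma_-)$. Let $J\to\infty$ with $\log J=o(T^{1/7})$. Conditions (A1)–(A3) hold in this design.

**Theorem 4.1 (Necessity).**

*(a) Let $\sigma_\pm=1$. Suppose that $J/\sqrt T\to0$ and either prior is used, or that $J/\sqrt T\to\infty$ and the full Dirichlet prior is used. Then $\Pi\{\sqrt T(\alpha-\alpha^*)\ge-K\}\to0$ in probability for every $K$. In particular, the coverage of equal-tailed credible intervals tends to zero.*

*(b) Let $\sigma_\pm=1$. If $J/\sqrt T$ has a limit in $(0,\infty)$, then (4) fails for both priors.*

*(c) Let $J=T$, and let $\hat\alpha_{\rm LS}$ be obtained by minimizing $|y_0-Yw-D\alpha|^2$ over $\alpha$ and over $w$ in the simplex. For suitable constants $\lambda,\sigma_\pm,c>0$, we have $\hat\alpha_{\rm LS}-\alpha^*\le-c\sqrt{\log T/T}$ with probability tending to one.*

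For $\sigma_\pm=1$, passing to subsequences shows that BASC satisfies (4) if and only if $J/\sqrt T\to\infty$, and that the full Dirichlet posterior never does. Theorem 3.2 also applies in the setting of (c). Thus BASC is valid and efficient where simplex-constrained least squares is not even $\sqrt T$-consistent.

## 5. Conclusion

Under latent factors, Bayesian donor set selection gives oracle inference for the intervention effect. The guarantee belongs to the average over donor sets, since no single set retains posterior mass.

The analysis has limits. It assumes serially independent errors and bounded loadings, and it omits the Gaussian process term. The upper bound on $J$ is technical. The proof contains an error of order $1/L$, so convergence may be slow, and we make no claim about short panels. The results concern the exact posterior and do not address the mixing of samplers.

## Appendix A. Preliminary lemmas

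Rescale so that $\sigma_0=1$. The prior on $\alpha$ is flat until the end of Appendix B. The constants $c,C$ may change between lines, and $K$ denotes a fixed large constant. Bounds involving the data hold with probability tending to one, uniformly in $w$.

Put $R=\sqrt{T\log J}$ and $\varpi=(R\log J/T)^{1/2}$. By (A4), $L\le C\sqrt{\log J}$, $\log T=O(\log J)$, and
$$
n=o(\sqrt T),\qquad T/n=O(R),\qquad \log J+R/\sqrt n+R\varpi=o(n),\qquad L\varpi\to0.\tag{7}
$$

Let $r=M_X\epsilon_0$. With probability tending to one,
$$
|P_X\epsilon_0|^2\le\log J,\qquad \big||r|^2-T\big|\le R,\qquad \|r\|_3^3\le CT.
$$
We condition on any sequence of $\epsilon_0$ with these properties. The variables $z_j=\epsilon_j\cdot r/(\sigma_j|r|)$ are then independent and uniformly sub-Gaussian. A union bound gives
$$
\max_{1\le j\le J}\big(|z_j|+|P_X\epsilon_j|\big)\le C\sqrt{\log J}.\tag{8}
$$

Write $E=(\epsilon_1,\dots,\epsilon_J)$. For all vectors $p,\tilde p$ supported in a common set of size at most $KR$,
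$$
\Big|(M_XEp)\cdot(M_XE\tilde p)-T\sum_j\sigma_j^2p_j\tilde p_j\Big|\le C_KT\varpi\,|p||\tilde p|.\tag{9}
$$
To see this, recall that a $T\times s$ matrix $N$ with independent, centered, isotropic sub-Gaussian rows satisfies $\|N'N/T-I\|\le C(\sqrt s+x)/\sqrt T$ with probability at least $1-2e^{-x^2}$, provided $\sqrt s+x\le\sqrt T$ (Vershynin, 2018, Theorem 4.6.1). Take a union bound over supports, and use (8) to insert $M_X$.

For a unit vector $u$, Taylor expansion of the cumulant generating functions gives
$$
\log\mathbb E\,e^{t\,\epsilon_j\cdot u/\sigma_j}=t^2/2+O(|t|^3\|u\|_3^3)\qquad\text{when }|t|\,\|u\|_3\le1.\tag{10}
$$
For Gaussian errors the identity holds for all $t$ without a remainder. For $u=r/|r|$, the remainder is $o(1)$ uniformly over $|t|\le K\sqrt{\log J}$.

Let $\tilde\Lambda=M_D\Lambda$, with column space $W$. Define
$$
m(w)=\sum_jw_jd_j,\qquad V(w)=\sum_jw_j(d_j-m)(d_j-m)',\qquad \xi(w)=\tilde\Lambda m(w)-P_W\epsilon_0.
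$$
The time effects cancel because the weights sum to one. Integrating out $\alpha$ and $v$, and using $M_D=P_W+M_X$, gives $\Pi(dw)=\ell(w)\pi(dw)/Z$, where $Z=\int\ell\,d\pi$ and
$$
\begin{aligned}
\ell(w)&=\Big(1+\frac{\Delta(w)}{|r|^2+2b_\epsilon}\Big)^{-(T-q)/2-a_\epsilon},\\
\Delta(w)&=|\xi+P_WEw|^2-2r\cdot Ew+|M_XEw|^2.
\end{aligned}\tag{11}
$$
With $t_j=\sqrt T\sigma_jw_j=Ln\sigma_jw_j$, set
$$
h_j(x)=e^{L\sigma_jxz_j-(L\sigma_jx)^2/2},\qquad H(w)=\prod_{j\in S}h_j(nw_j)=\prod_{j\in S}e^{t_jz_j-t_j^2/2}.\tag{12}
$$

**Lemma 1 (Product form of the likelihood).**

*(a) We always have $\ell\le e^{CR}$. If $\ell\ge e^{-R}$, then $|\Delta|+|\xi|^2+T|m|^2\le CR$.*

*(b) If $\ell\ge e^{-R}$ and $|S|\le KR$, then $\ell\le e^{o(n)}H$.*

*(c) If $|S|\le Kn$, $|w|^2\le K/n$ and $|\tilde\Lambda m|\le1$, then $\ell\ge e^{-o(n)}H$.*

*Proof.* The function $\ell$ decreases in $\Delta$, and $\log\ell=-\Delta/2+O(\log J)$ when $\Delta=O(R)$. By (8), $|r\cdot Ew|\le CR$, so $\Delta\ge-CR$. If $\ell\ge e^{-R}$, then $\Delta\le3R$, and both squares in (11) are $O(R)$. Together with (8) and (A3), this proves (a).

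In (b), (9) now gives $T|w|^2=O(R)$. In (c), the same bound follows from (7). In both cases, (7)–(9) yield
$$
-2r\cdot Ew+|M_XEw|^2=-2\log H+o(n).
$$
The first square in (11) is nonnegative, and in (c) it is $O(\log J)$. ∎

**Lemma 2 (Shifting the synthetic loading).** *Fix $c>0$. For all sufficiently small $k\in\mathbb R^F$, there is an injective map $\Theta_k$ on $\{w:V(w)\succeq cI\}$ that preserves $S$ and satisfies*
$$
m(\Theta_kw)=m(w)+k,\qquad(\Theta_kw)_j=w_j\{1+\theta\cdot(d_j-m(w))+O(|k|^2)\},
$$
*where $\theta=\theta(w,k)=O(|k|)$. For measurable $B$ in its domain and $f\ge0$,*
$$
\int_{\Theta_kB}f\,d\pi=\int_Bf(\Theta_kw)\,e^{O(|S||k|)}\,\pi(dw).
$$
*All constants are independent of $T$.*

*Proof.* Let $w_j^\theta\propto w_je^{\theta\cdot d_j}$. The map $\theta\mapsto m(w^\theta)$ is the gradient of $\log\sum_jw_je^{\theta\cdot d_j}$. The Hessian $V(w^\theta)$ is positive definite, uniformly so for $|\theta|\le1$. For small $k$, the equation $m(w^\theta)=m(w)+k$ therefore has a unique solution $\theta=O(|k|)$, which is smooth in $w$ on each face. Put $\Theta_kw=w^\theta$. Injectivity follows because tilts compose, and Taylor's formula gives the expansion.

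Fix $S$ and $j_0\in S$. In the coordinates $\log(w_j/w_{j_0})$, the Dirichlet density is proportional to $\prod_{j\in S}w_j^{\alpha_u}$. Under $\Theta_k$ it changes by a factor $e^{O(|S||k|)}$. In these coordinates $\Theta_k$ adds $N\theta$, where $N$ has rows $(d_j-d_{j_0})'$. Its Jacobian is
$$
\det(I+N\,\partial\theta)=\det(I_F+\partial\theta\,N).
$$
Replace $w$ by $w^{\theta'}$ in the defining equation and differentiate at $\theta'=0$. This gives $V(\Theta_kw)(I_F+\partial\theta\,N)=V(w)$, so the Jacobian is $1+O(|k|)$. ∎

**Lemma 3 (The variational problem).** *If $\Phi(\kappa)>-\infty$, then $P(\vartheta)-\vartheta\cdot\bar b_\kappa\to\infty$ as $|\vartheta|\to\infty$. The maximum $\Phi^*$ of $\Phi$ is finite, and $\mathcal K$ is a nonempty compact subset of $(0,\infty)$.*

*Proof.* Suppose that this convex function is not coercive. It is then bounded above along a ray with some direction $\vartheta=(\vartheta_0,\vartheta_1,\theta)\ne0$. This forces
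$$
\vartheta_0+x(\vartheta_1+\theta\cdot d)\le0\ \text{ a.e.},\qquad\vartheta_0\kappa+\vartheta_1\ge0.
$$
Letting $x\to0$ gives $\vartheta_0\le0$. If $\vartheta_0=0$, then $\theta\cdot d\le-\vartheta_1\le0$ almost surely, and (A2) gives $\vartheta=0$. Hence $\vartheta_0<0$, and the first inequality is strict almost everywhere. It follows that $P(\vartheta'+s\vartheta)\to0$ as $s\to\infty$, for every $\vartheta'$. The infimum in (6) is thus at most $-\vartheta'\cdot\bar b_\kappa$ for every $\vartheta'$, so it is $-\infty$.

Since $\theta\cdot d\ge0$ with positive probability, the two inequalities also imply $\kappa\le\operatorname{ess\,sup}\sigma$. Hence $\Phi$ is finite for larger $\kappa$. At $\kappa=0$ coercivity fails, so $\Phi(0)=-\infty$.

Let $\theta_0$ be the unit vector along $\mathbb E_Gd$. For a small $s>0$, we have $\mathbb E_G(1+s\theta_0\cdot d)^{-\alpha_u}=e^{-c}<1$. Take
$$
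\vartheta_1=-\alpha_u\kappa,\qquad\theta=-\alpha_u\kappa s\theta_0,\qquad e^{\vartheta_0}=\kappa(\alpha_u\kappa)^{\alpha_u}e^c.
$$
Extending the integral to $(0,\infty)$ gives $P(\vartheta)\le\kappa$, and hence $\Phi(\kappa)\le-c\kappa$. As an infimum of continuous functions, $\Phi$ is upper semicontinuous. The claims follow. ∎

The next two lemmas are also needed for perturbations of $H$. Call an array $(z_j,d_j,\sigma_j,\psi_j)_{j\le J}$ *admissible* if it has the following properties.

- The triples $(d_j,\sigma_j,\psi_j)$ are deterministic and bounded, $\sigma_j\ge c$, and their empirical law converges.
- The $z_j$ are independent and uniformly sub-Gaussian.
- For every $K$, $\mathbb Ee^{tz_j}=(1+o(1))e^{t^2/2}$ uniformly in $j$ and $|t|\le KL$.

By (10), the original array with $\psi_j=0$ is admissible. For any admissible array, define $h_j$ and $H$ by (12). Define $P^\psi$ and $\Phi^\psi$ from its limiting law, with the extra factor $e^{\psi x}$ in the integrand of $P$. Put
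$$
f_j(\vartheta)=\int_0^\infty e^{\vartheta\cdot b(x,d_j)+\psi_jx}h_j(x)\frac{x^{\alpha_u-1}}{\Gamma(\alpha_u)}dx,\qquad P_T(\vartheta)=\frac1n\sum_{j=1}^J\log\Big(1+\frac nJf_j(\vartheta)\Big).
$$

**Lemma 4 (Cancellation below the level $L$).** *For an admissible array and fixed $\vartheta$, $P_T(\vartheta)\to P^\psi(\vartheta)$ in probability. The limit is unchanged if each integral $f_j$ is cut at $x=1/\sigma_j$. The largest contribution of any $Kn$ donors to $P_T(\vartheta)$ is $o_P(1)$.*

*Proof.* Let $\omega=L^{-\min(\alpha_u,1)}$, which tends to zero. Complete the square in $h_j$ and integrate, treating $x\le1/L$ separately if $\alpha_u<1$. Since $n/J=e^{-L^2/2}$, we get
$$
\frac nJf_j\le C\omega\exp\Big\{\frac{(z_j^+)^2-L^2}2+\frac{Cz_j^+}L\Big\}.
$$
This is at most $C\omega$ if $z_j\le L$, and at most $C\omega e^{z_j^2-L^2}$ otherwise.

Use Chernoff's bound up to the level $KL$, for a large $K$, and the sub-Gaussian bound beyond it. For all $y\ge0$ this gives
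$$
\mathbb P(z_j>L,\ z_j^2-L^2\ge y)\le C(n/J)e^{-cy}.
$$
The expected contribution of the donors with $z_j>L$ is therefore at most
$$
C\int_0^\infty\log(1+C\omega e^y)e^{-cy}dy\to0.
$$
Every other donor contributes at most $C\omega/n$, which proves the last claim.

These other donors together contribute $(1+o(1))U$, where $U=J^{-1}\sum_jf_j1\{z_j\le L\}$. By independence, $\operatorname{Var}U\le C(\omega/n)\mathbb EU$. Writing $t=L\sigma_jx$, we have uniformly
$$
\mathbb E[h_j(x)1\{z_j\le L\}]=
\begin{cases}1+o(1)+O(e^{t-L}),&t\le L,\\ O(e^{-(t-L)^2/2}),&t\ge L.\end{cases}
$$
The first line uses $1\{z>L\}\le e^{z-L}$. The second uses $tz-t^2/2\le Lz-L^2/2-(t-L)^2/2$ for $z\le L\le t$. Since $L\to\infty$, integration in $x$ gives $\mathbb EU\to P^\psi(\vartheta)$, with or without the cut. ∎

To connect $P_T$ with the prior, define a measure on pairs $(S,x)$, with $x\in(0,\infty)^S$, by
$$
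\mathsf M(S,dx)=\prod_{j\in S}\frac nJ\frac{x_j^{\alpha_u-1}}{\Gamma(\alpha_u)}dx_j.
$$
The empty set has mass one. With $\mathbf b=\sum_{j\in S}b(x_j,d_j)$,
$$
\int e^{\vartheta\cdot\mathbf b}\prod_{j\in S}e^{\psi_jx_j}h_j(x_j)\,d\mathsf M=e^{nP_T(\vartheta)}.\tag{13}
$$
Write $x=\rho w$ with $\rho=\sum_jx_j$. For $1\le s=|S|\le Kn$ and $|\rho-n|\le K\sqrt n$, Stirling's formula and $n=o(J)$ give
$$
d\mathsf M=J\binom Js\Big(\frac nJ\Big)^s\frac{\rho^{s\alpha_u-1}}{\Gamma(s\alpha_u)}\,d\rho\,d\pi=e^{-nA(s/n)+o(n)}\,d\rho\,d\pi.\tag{14}
$$

**Lemma 5 (Upper bound).** *For an admissible array, a compact set $I\subset[0,\infty)$ and any real $\phi>\max_I\Phi^\psi$,*
$$
\int1\{|S|/n\in I,\ T|m|^2\le CR\}\,H(w)\,e^{n\sum_j\psi_jw_j}\,d\pi\le e^{n\phi}.
$$

*Proof.* Given $\kappa\in I$, choose $\vartheta$ with $A(\kappa)+P^\psi(\vartheta)-\vartheta\cdot\bar b_\kappa<\phi$. Restrict the integral to $\big||S|/n-\kappa\big|\le\delta$.

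For $\rho\in[n,n+1/T]$, replacing $nw_j$ by $x_j=\rho w_j$ changes the integrand by a bounded factor. Also $|\mathbf b/n-\bar b_\kappa|\le\delta+o(1)$. Average over these $\rho$ and apply (14) and (13). The restricted integral is at most
$$
\exp\Big[n\Big\{\sup_{\kappa'\ge0,\,|\kappa'-\kappa|\le\delta}A(\kappa')+P_T(\vartheta)-\vartheta\cdot\bar b_\kappa+|\vartheta|\delta+o(1)\Big\}\Big].
$$
By Lemma 4, the expression in braces has a limit below $\phi$ when $\delta$ is small. Finitely many such neighborhoods cover $I$. ∎

**Lemma 6 (Lower bound).** *$Z\ge\exp\{n(\Phi^*-o_P(1))\}$.*

*Proof.* Fix $\kappa\in\mathcal K$, and let $P_T^\circ$ be the cut version of $P_T$ with $\psi=0$. Pointwise convergence in probability of finite convex functions is uniform on compact sets (Pollard, 1991). By Lemmas 3 and 4, $P_T^\circ(\vartheta)-\vartheta\cdot\bar b_\kappa$ therefore has a minimizer $\vartheta_T$ in a fixed compact set. Its minimum tends to $\Phi^*-A(\kappa)$.

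Consider the probability measure
$$
d\mathsf Q=e^{\vartheta_T\cdot\mathbf b-nP_T^\circ(\vartheta_T)}\prod_{j\in S}h_j(x_j)1\{x_j\le1/\sigma_j\}\,d\mathsf M.
$$
Under $\mathsf Q$ the donors are independent, and the first-order condition gives $\mathbb E_{\mathsf Q}\mathbf b=n\bar b_\kappa$. The summands of $\mathbf b$ are bounded and $\mathbb E_{\mathsf Q}|S|=\kappa n$. By Chebyshev's inequality, $|\mathbf b-n\bar b_\kappa|\le C\sqrt n$ with $\mathsf Q$-probability at least $3/4$.

For a unit vector $\theta$, take $\psi_j=-(\theta\cdot d_j)^2$. By (A2), $P^\psi<P$ everywhere. Lemma 4, with uniform convergence on compact sets, gives
$$
\mathbb E_{\mathsf Q}\exp\Big\{-\sum_{j\in S}x_j(\theta\cdot d_j)^2\Big\}\le e^{-2c_\theta n}
$$
for some $c_\theta>0$. Thus $\sum_jx_j(\theta\cdot d_j)^2\ge c_\theta n$ with $\mathsf Q$-probability tending to one. The function $\theta\mapsto\sum_jw_j(\theta\cdot d_j)^2$ is uniformly Lipschitz, so a finite cover of the sphere makes the bound uniform in $\theta$.

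Consequently, with $\mathsf Q$-probability at least $1/2$, we have $|\mathbf b-n\bar b_\kappa|\le C\sqrt n$ and $w=x/\rho$ lies in
$$
B=\{w:\ |S|\le Cn,\ \max_jw_j\le C/n,\ |m|\le C/\sqrt n,\ V\succeq cI\}.
$$
On $B$, multiplying each weight by a factor $1+O(n^{-1/2})$ changes $\log H$ by $O(R/\sqrt n)=o(n)$. The definition of $\mathsf Q$ and (14) now give
$$
\int_BH\,d\pi\ge e^{n(\Phi^*-o_P(1))}.
$$

Partition the ball $\{|m|\le C/\sqrt n\}$ into at most $T^C=e^{o(n)}$ cells of diameter at most $1/\|\tilde\Lambda\|$. Keep the cell that contributes most to this integral, and choose a point $k$ in it. Apply $\Theta_{-k}$ to the corresponding part of $B$. By Lemma 2, the integral changes by a factor $e^{o(n)}$. The image satisfies the conditions of Lemma 1(c), which completes the proof. ∎

## Appendix B. Proofs of Theorems 3.2 and 3.4

We first collect the properties of a typical posterior draw.

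**Lemma 7 (Typical weights).** *There are constants $K,c>0$ such that, for every $\delta>0$ and every bounded deterministic array $(\varphi_j)$, each of the following events has posterior probability tending to one:*

*(i) $\ell\ge e^{-R}$, $\operatorname{dist}(|S|/n,\mathcal K)\le\delta$ and $|w|^2\le K/n$;*

*(ii) $V(w)\succeq cI$;*

*(iii) $\big|\sum_j\varphi_j\sigma_jw_j(z_j-t_j)\big|\le\delta$;*

*(iv) $|P_XEw|\le\delta$.*

*Proof.* By Lemma 6, we may discard any set on which $\int\ell\,d\pi\le e^{n(\Phi^*-c)}$ for some $c>0$. Since $R/n\to\infty$, we first discard $\{\ell<e^{-R}\}$. By Lemma 1(a), $T|m|^2\le CR$ on the remaining set.

*(i)* Take $\theta_0$ as in Lemma 3 and $c_0=|\mathbb E_Gd|/2$. The event $|m|\le c_0$ implies $\sum_{j\in S}u_j(\theta_0\cdot d_j-c_0)\le0$. Apply the exponential Markov inequality given $S$, and then Maclaurin's inequality to average over $S$. For a small $a>0$ this gives
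$$
\pi\big(|m|\le c_0\,\big|\,|S|=s\big)\le\Big[\frac1J\sum_j\{1+a(\theta_0\cdot d_j-c_0)\}^{-\alpha_u}\Big]^s\le e^{-cs}.
$$
Since $\ell\le e^{CR}$, we can discard $|S|>KR$ for large $K$. From now on, Lemma 1(b) lets us replace $\ell$ by $H$ in upper bounds.

Let $\bar t=C\sqrt{\log J}$ be the bound in (8). For $z\le\bar t$, the function $tz-t^2/2$ decreases on $t\ge\bar t$. Hence (10) gives
$$
\sup_{x\ge0}\mathbb E[h_j(x)1\{z_j\le\bar t\}]\le1+o(1).
$$
By independence, Fubini's theorem and Markov's inequality, the integral of $H$ over $\{|S|\ge Kn,\ |m|\le c_0\}$ is at most $e^{-cKn/2}$. We may therefore assume $|S|\le Kn$. Lemma 5, with $I=\{\kappa\in[0,K]:\operatorname{dist}(\kappa,\mathcal K)\ge\delta\}$, gives the statement about $|S|$.

For a large $K'$, sub-Gaussianity gives $\mathbb E\sum_j(z_j^2-K'L^2)_+\le Cn$. Hence $\sum_{j\in S}z_j^2\le CnL^2$ for all $|S|\le Kn$. Since $tz\le z^2+t^2/4$,
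$$
\log H\le CnL^2-cn^2L^2|w|^2.
$$
As $L\to\infty$, we can discard $|w|^2>C'/n$ for a large $C'$.

*(ii)* For a unit vector $\theta$, take $\psi_j=-(\theta\cdot d_j)^2$. If $\Phi(\kappa)$ is finite, evaluation at a minimizer from Lemma 3 shows that $\Phi^\psi(\kappa)<\Phi(\kappa)$. Otherwise $\Phi^\psi(\kappa)=-\infty$. By upper semicontinuity, $\max_{[0,K]}\Phi^\psi<\Phi^*$. Lemma 5 lets us discard $\{\sum_jw_j(\theta\cdot d_j)^2\le c_\theta\}$ for a small $c_\theta>0$. A finite cover of the sphere and $m\to0$ give (ii).

*(iii)* For a fixed real $\beta$, replace $\sigma_j$ in (12) by $\sigma_j(1+\beta\varphi_j/L)$, keeping $z_j$. Because $L\to\infty$, the new array is admissible and has the same limit $G$. Its product $H_\beta$ therefore obeys the same upper bound from Lemma 5 as $H$. On $\{|w|^2\le K/n\}$, direct expansion gives
$$
\log H_\beta-\log H\ge\beta n\sum_j\varphi_j\sigma_jw_j(z_j-t_j)-C\beta^2n.
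$$
For $\beta>0$, the integral of $H$ over the part where the sum exceeds $\delta$ is thus at most
$$
\exp\{n(\Phi^*-\beta\delta+C\beta^2+o_P(1))\}.
$$
Choose $\beta$ small, and repeat with $-\varphi$.

*(iv)* Let $\chi$ be a deterministic unit vector in the column space of $X$, so that $\chi\perp r$. Put
$$
a_L=(1+\beta^2/L^2)^{1/2},\qquad u=(r/|r|+\beta\chi/L)/a_L.
$$
Replace $(z_j,\sigma_j)$ in (12) by $(\epsilon_j\cdot u/\sigma_j,\ a_L\sigma_j)$. In the non-Gaussian case, $\|\chi\|_3^3\le\max_t(P_X)_{tt}^{1/2}\to0$, so $L\|u\|_3\to0$. In either case (10) shows that the array is admissible, again with limit $G$. Now
$$
\log H_\beta-\log H\ge\beta n\,\chi\cdot Ew-C\beta^2n.
$$
Argue as in (iii), with $\pm\chi$ ranging over an orthonormal basis. ∎

**Proof of Theorem 3.4.** Lemmas 3 and 7 give the first assertion and (a).

For (b), take $\psi_j=1\{j\in B\}$. If $B$ is deterministic with $|B|=o(J)$, then $\Phi^\psi=\Phi$. By Lemma 5, the integral of $H$ over typical weights with $\sum_{j\in B}w_j>\delta$ is at most $\exp\{n(\Phi^*-\delta+o_P(1))\}$, which suffices.

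If $B$ is data-dependent with $|B|=O(n)$, this choice of $\psi$ raises $P_T(\vartheta)$ by $o_P(1)$. This follows from the last claim of Lemma 4, applied with $\psi\equiv1$. The proof of Lemma 5 needs only an upper bound on $P_T(\vartheta)$, so the same conclusion holds.

The first statement of (c) follows by applying (a) and (b) to the most probable set. For the second, note that $\Pi(|S|>Kn)\le1/4$ for large $K$. Each $j\in B$ then has $\Pi(j\in S,\ |S|\le Kn)\ge1/4$. Hence $|B|\le4Kn$, and (b) applies. ∎

**Proof of Theorem 3.2.** Let $\mathcal G$ be the intersection of the events in Lemma 7, with $\varphi_j$ equal to $1$ and to each coordinate of $d_j$. Let $\delta=\delta_T\to0$ slowly enough that $\Pi(\mathcal G)\to1$ in probability.

*Step 1: a local shift.* Fix $K$. Take $h\in W$ with $|h|\le2K$, and solve $\tilde\Lambda k=h$. By (A3), $k=O(T^{-1/2})$. For $w\in\mathcal G$, put $p=\Theta_kw-w$. Then $\xi(\Theta_kw)=\xi(w)+h$ and $|p_j|\le Cw_j/\sqrt T$. The prior factor in Lemma 2 is $e^{O(n/\sqrt T)}=e^{O(1/L)}$, which tends to one.

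By (8) and (9), both $|P_WEp|$ and $|M_XEp|$ tend to zero, and
$$
(r-M_XEw)\cdot Ep=\sqrt T\sum_j\sigma_jp_j(z_j-t_j)+O\big(T^{-1/2}\log J+L\varpi\big).
$$
Insert the expansion of Lemma 2 into the sum. Its linear part contributes $O(\delta_T)$ by Lemma 7(iii). Its remainder contributes at most $CT^{-1/2}\sum_jw_j(|z_j|+t_j)=o(1)$. Using Lemma 7(iv) in (11), we obtain
$$
\Delta(\Theta_kw)-\Delta(w)=2h\cdot\xi+|h|^2+o(1)(1+|\xi|).
$$
Both values of $\Delta$ are $O(R)$, and in that range $d\log\ell/d\Delta=-1/2+o(1)$. Hence, for every $f\ge0$ and uniformly in $|h|\le2K$,
$$
\int f(\xi)\,d\Pi\ge\int_{\mathcal G}f(\xi+h)\exp\Big\{-h\cdot\xi-\frac{|h|^2}2-o(1)(1+|\xi|)\Big\}d\Pi.\tag{15}
$$

*Step 2: normality of $\xi$.* Take $f=1$ in (15), and let $\pm h$ range over an orthonormal basis of $W$. This gives $\int_{\mathcal G}e^{c|\xi|}d\Pi\le C$, so $\xi$ is tight.

Let $\nu$ be the standard normal law on $W$, with density $\phi$. For a Borel set $B\subset W$, use $f(\xi)=\phi(\xi-h)1_B(\xi-h)$ in (15). On the right side, keep only $|\xi|\le K$. The integrand there is $(1-o(1))1_B(\xi)\phi(\xi+h)$. Integration over $|h|\le2K$ gives
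$$
\nu(B)\ge(1-o(1))\,\nu(|\xi|\le K)\,\Pi(\mathcal G,\ \xi\in B,\ |\xi|\le K),
$$
uniformly in $B$. Let $T\to\infty$ and then $K\to\infty$. The posterior law of $\xi$ converges to $\nu$ in total variation. This is (4) for the marginal of $\mu(w)$.

*Step 3: the effect.* Given $w$, the variance $v$ is inverse gamma with parameters $(T-q)/2+a_\epsilon$ and $b_\epsilon+(|r|^2+\Delta)/2$. Thus $v\to1$ in posterior probability. Given $(w,v)$,
$$
\alpha\sim N\big(\alpha^*+(D'D)^{-1}D'(\epsilon_0-\Lambda m-Ew),\ v(D'D)^{-1}\big).
$$
Replacing $Ew$ by $0$ and $v$ by $1$ changes this law by at most $C(|P_DEw|+|v-1|)$ in total variation. By Lemma 7(iv), this tends to zero. The resulting law is exactly the conditional law of $\alpha$ given $\mu$ under the normal distribution in (4). This proves (4).

*Step 4: proper priors.* If $(D'M_\Lambda D)^{-1}\to0$, the flat-prior posterior of $\alpha$ concentrates at $\alpha^*$. Reweighting by a bounded density that is continuous and positive at $\alpha^*$ changes the whole posterior by $o_P(1)$ in total variation. Theorems 3.2 and 3.4 therefore hold for such priors too. ∎

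**Proof of Corollary 3.3.** The endpoints follow from (4). The standardized error of $a'\hat\alpha$ equals $\chi\cdot\epsilon_0/\sigma_0$ for a deterministic unit vector $\chi$ in the column space of $X$. It is asymptotically standard normal by (A3) and Lyapunov's theorem. ∎

## Appendix C. Proof of Theorem 4.1

Formula (11) holds for either prior and any $J$. The posterior of $w$ and the least squares weights depend only on the projections $M_D\epsilon_j$. These are independent of the post-intervention means of the Gaussian errors. For posterior draws and for least squares, it follows that
$$
\alpha-\alpha^*=-\lambda m+O_P(T^{-1/2}).
$$
It therefore suffices to study $m$.

Let $g_j$ be the coordinate of $P_W\epsilon_j$ along $\tilde\Lambda$, and put $g=(g_1,\dots,g_J)$. Then $\xi=\lambda\sqrt{T/2}\,m-g_0$. In parts (a) and (b), set $t=\sqrt T\,w$, $\zeta=E'r/\sqrt T$ and $\Omega=E'M_XE/T-I$. Then
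$$
\Delta=(\xi+g\cdot w)^2+|t|^2-2\zeta\cdot t+t'\Omega t.\tag{16}
$$
Since $-CR\le\Delta\le CT$, we have $-d\log\ell/d\Delta\in[c,C]$ throughout.

Write $w=\tau p_++(1-\tau)p_-$, where $p_\pm$ are probability vectors on the two types. Then $m=2\tau-1$. Given $(S,p_\pm)$, the prior of $\tau$ is $\mathrm{Beta}(\alpha_us_+,\alpha_us_-)$, where $s_\pm$ count the selected donors of each type.

Under either prior and for every $\delta>0$,
$$
\pi\{m^2\le\delta/J,\ |w|^2\le(9/8+\delta)/J\}\ge e^{-C_\delta J}.\tag{17}
$$
Indeed, the full set has probability at least $1/J$. Requiring all $u_j$ to be near one makes $p_\pm$ nearly uniform, at a cost $e^{-C_\delta J}$. The independent variable $\tau$ has density at least $e^{-CJ}$ near $1/2$.

**Part (a).** Here $J+T/J\gg\sqrt T$. Uniformly over probability vectors $p,\tilde p$,
$$
\sqrt T\big(|g_0|+|g\cdot p|+|\zeta\cdot p|\big)+T|p'\Omega\tilde p|=o_P(1)\big(J+T|p|^2+T|\tilde p|^2\big).
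$$
For the linear terms, use $|p|^2\ge1/J$ and
$$
|g\cdot p|\le K_T+|p|\Big\{\sum_j(|g_j|-K_T)_+^2\Big\}^{1/2}
$$
with $K_T\to\infty$ slowly, and likewise for $\zeta$. For the last term, $\|\Omega\|=O_P(\sqrt{J/T})=o_P(1)$ if $J\le T^{2/3}$. Otherwise the largest entry of $T\Omega$ in absolute value is $O_P(R)=o_P(J)$. Consequently,
$$
\Delta=\tfrac12\lambda^2Tm^2+T|w|^2+o_P(J+T|w|^2),\tag{18}
$$
$$
\tfrac12\partial_\tau\Delta=\lambda^2Tm+T\{\tau|p_+|^2-(1-\tau)|p_-|^2\}+o_P(J+T|p_+|^2+T|p_-|^2).\tag{19}
$$
Let $I_K=[0.45,\ 1/2+K/\sqrt T]$.

*(i) The case $J/\sqrt T\to0$.* Since $J=o(T/J)$, (17) and (18) show that the posterior concentrates on $\lambda^2m^2/2+|w|^2\le(9/8+\delta)/J$, for every $\delta>0$. We always have $|p_+|^2\ge3/(2J)$ and $|p_-|^2\ge3/J$. Hence, with posterior probability tending to one, $\tau\ge0.45$, $|p_+|^2\le2/J$ and $|p_-|^2\le4/J$.

For such $p_\pm$, (19) shows that $\log\ell$ has slope at least $cT/J$ in $\tau$ on $I_K$. The log prior has slope $O(J)$ there. The conditional log posterior therefore has slope at least $cT/J\gg\sqrt T$ on $I_K$.

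*(ii) The case $J/\sqrt T\to\infty$, with the full Dirichlet prior.* The prior density $f$ of $\tau$ satisfies $(\log f)'\ge cJ$ on $(0,0.6]$. The event $\{|\tau-1/2|\le1/T,\ |p_\pm|^2\le C/J\}$ has prior probability at least $f(1/2)e^{-o(J)}$. On it, $\Delta=o_P(J)$. Thus $Z\ge f(1/2)e^{-o_P(J)}$.

By (18), the sets $\{\tau<0.45\}$ and $\{\tau\in I_K,\ T|w|^2>\delta J\}$ have vanishing posterior probability. On the rest of $\{\tau\in I_K\}$, we have $T|p_\pm|^2\le5\delta J$. For such $p_\pm$ and small $\delta$, (19) shows that the conditional log posterior has slope at least $cJ\gg\sqrt T$ on $I_K$.

In both cases, shifting $\tau$ by $T^{-1/2}$ maps $I_{K-1}$ into $I_K$ and multiplies the conditional density by a factor tending to infinity. Hence $\Pi\{\tau\le1/2+(K-1)/\sqrt T\}\to0$ for every $K$. This proves (a).

**Part (b).** Now $T\asymp J^2$, $\|\Omega\|\le CJ^{-1/2}$ and $|g|^2+|\zeta|^2\le CJ$. By (16) and (17), the posterior concentrates on
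$$
\mathcal G=\{m^2\le C/J,\ |p_\pm|^2\le C/J\}.
$$
On $\mathcal G$, we have $d\log\ell/d\Delta=-1/2+o(1)$.

Deleting $g\cdot w$ from (16) changes $\log\ell$ by $O(\sqrt J)$ on $\mathcal G$ and makes it independent of $g$. For fixed $w\in\mathcal G$, $\mathbb P(|g\cdot w|>\delta)\le2e^{-c\delta^2J}$. Fubini's theorem and Markov's inequality show that $g\cdot w\to0$ in posterior probability.

Fix $(S,p_\pm)$, and use $\xi$ as the coordinate in place of $\tau$. On $\mathcal G$, the log prior and the last three terms of (16) have first derivatives $O(1)$ and second derivatives $O(T^{-1/2})$. The term $g\cdot w$ is bounded, with derivative $O(T^{-1/2})$. The conditional log posterior thus has derivative
$$
-\xi+\beta+o(1)(1+|\xi|)
$$
for some bounded $\beta=\beta(S,p_\pm)$. So the conditional law of $\xi$ is within $o(1)$ of $N(\beta,1)$ in total variation.

Suppose that (4) holds. Comparing characteristic functions gives $\beta\to0$ in posterior probability. Hence $\xi$ is asymptotically standard normal and independent of $(S,p_\pm)$.

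Sort each type by $\zeta_j$. In this order, pair each donor $j$ of type $+$ with a donor $k$ of type $-$, using every $k$ twice. Both empirical laws tend to $N(0,1)$, so $\zeta_j-\zeta_k=o(1)$ for all but a vanishing fraction of pairs. On $\mathcal G$ we have $|\Omega t|=O(1)$, so the same is true of $(\Omega t)_j$ and $(\Omega t)_k$.

Let $w^{jk}$ be $w$ with these two coordinates exchanged, and put $h=\sqrt2\lambda(t_k-t_j)$. For the pairs just described, and bounded $t_j,t_k,\xi$, formula (16) gives
$$
\ell(w^{jk})/\ell(w)=\exp\{-h\xi-h^2/2+o(1)\}.
$$
Both priors are exchangeable, so $\mathbb E_\Pi t_j=\mathbb E_\Pi[t_k\,\ell(w^{jk})/\ell(w)]$.

Restrict the right side to $\mathcal G\cap\{t_j,t_k\le K,\ |\xi|\le K'\}$ and average over pairs. On $\mathcal G$, the vectors $p_\pm$ determine $t_j$ and $t_k$ up to a factor $1+o(1)$. Also, $e^{-h\xi-h^2/2}$ has mean one under $N(0,1)$. Integrating out $\xi$ and letting $K'\to\infty$ slowly gives
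$$
\text{average of }\mathbb E_\Pi t_j\ \ge\ \text{average of }\mathbb E_\Pi t_k-C/K-o_P(1),
$$
where $|t|^2\le CJ$ bounds the truncation error. Since $\tau\to1/2$, the two averages are asymptotic to $3\sqrt T/(4J)$ and $3\sqrt T/(2J)$. This is a contradiction for large $K$.

**Part (c).** Let $\sigma_-\le\sigma_+\le1$ and $\lambda\le1$, and write $\tilde\epsilon_j=M_D\epsilon_j$. With an absolute constant $C$, for all distinct $j,k\ge0$,
$$
|\tilde\epsilon_j\cdot\tilde\epsilon_k|\le C\sigma_j\sigma_kR,\qquad|\tilde\Lambda\cdot\tilde\epsilon_j|\le C\lambda\sigma_jR,\qquad|\tilde\epsilon_j|^2\le2\sigma_j^2T.
$$
Let $\hat w$ be the least squares weights, with $\hat m=m(\hat w)$ and residual $\hat r=M_D(y_0-Y\hat w)$. Comparison with $\tau=1/2$ and uniform $p_\pm$ gives $\Delta(\hat w)\le CR$. Hence $\hat m\to0$, and some donor $k$ of type $-$ has $\hat w_k>0$.

By the Gaussian tail bound and conditional independence given $\epsilon_0$, at least $T^{3/4}$ donors of type $+$ satisfy $\tilde\epsilon_j\cdot\tilde\epsilon_0\ge\sigma_+R/2$. One of them, say $j$, has $\hat w_j\le T^{-3/4}$. Moving weight from $k$ to $j$ cannot improve the fit, so
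$$
-2\tilde\Lambda\cdot\hat r\ge(\tilde\epsilon_j-\tilde\epsilon_k)\cdot\hat r.
$$
Expanding both sides gives
$$
\lambda^2T\hat m\ge\sigma_+R\big\{\tfrac12-C(\lambda+\sigma_++\sigma_-/\sigma_+)-o_P(1)\big\}.
$$
Choose $\lambda$, $\sigma_+$ and $\sigma_-/\sigma_+$ small. Then $\hat m\ge c\sqrt{\log T/T}$, which proves (c). ∎
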